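# Reading Priorities from Verdicts in Hierarchical Abstract Normative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The detachment procedures Greedy, Reduction and Optimization turn a hierarchy of norms into a verdict, that is, a set of obligations for a given context. We ask whether the hierarchy can be read back from the verdicts, when the $m$ norms are known and the hierarchy is an unknown total order. For Reduction and Optimization, a hierarchy explaining a record of verdicts can be found in polynomial time, and if there is none, then $m$ verdicts suffice to show this. For Greedy the problem is NP-complete, already for two verdicts if cycles of norms are allowed. Even without cycles, a refutation may need exponentially many verdicts, and predicting Greedy verdicts is as hard as learning Boolean formulas. Deciding whether a record forces a further verdict separates the other two procedures: it is polynomial for Reduction and coNP-complete for Optimization. Finally, Greedy becomes efficiently learnable if each obligation comes with the norm that first detached it, or if hypothetical questions are allowed.

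## 1 Introduction

Logics of prioritized norms usually take the priorities as input [5, 6, 12, 13]. Those who are subject to the norms are often in the opposite position. They can read the norms and see what was held obligatory in past situations, and they have to infer the priorities. Horty's account of precedent, for example, treats past decisions as constraints on a priority order [14].

We study this inference for the hierarchical abstract normative systems of Liao, Oren, van der Torre and Villata [16]. There, a norm $(a,x)$ is an edge between literals, and obligations are detached along paths starting in a context. Liao et al. compare three detachment procedures. They relate Greedy to the weakest link principle of argumentation, Reduction to the last link principle, and Optimization to weakest link with additional defeats.

Their running example, Horty's Order Puzzle [13], also illustrates our problem. A corporal has three orders:

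- $u_1=(w,h)$: in winter, turn on the heat;
- $u_2=(w,\neg o)$: in winter, keep the window closed;
- $u_3=(h,o)$: if the heat is on, open the window.

Suppose that we do not know the ranks of the officers who gave them. In winter, the corporal concludes $\{h,\neg o\}$. What this reveals depends on his procedure.

*Greedy* repeatedly applies the highest applicable norm. The verdict reveals that $u_2$ is above $u_1$ **or** above $u_3$.

*Reduction* guesses a verdict and checks it against the highest norms that the guess triggers. The verdict reveals that $u_2$ is above $u_3$.

*Optimization* scans the norms from the top and keeps each one that causes no inconsistency. The verdict reveals that $u_1$ **and** $u_2$ are above $u_3$.

With more norms and more contexts, such pieces of information have to be combined. This leads to the following question.

> *For which of the three detachment procedures can a hierarchy be recovered from the verdicts it produces?*

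We consider four forms of this question, for a known set of $m$ totally ordered norms. Does some hierarchy explain a record of verdicts? Does the record force a further verdict? How many verdicts may be needed to show that no hierarchy explains a record? How often can a learner who proposes hierarchies be corrected? The table gives the answers in the worst case. In its last column, each obligation is reported together with the norm that first detached it.

| | Greedy | Reduction | Optimization | Greedy with reasons |
|---|---|---|---|---|
| Explanation | NP-complete | P | P | P |
| Forcing | coNP-complete | P | coNP-complete | P |
| Verdicts in a refutation | $2^{\Omega(m)}$ | $\le m$ | $\le m$ | $\le m$ |
| Corrections | $2^{\Omega(m)}$ | $\le\binom m2$ | $\le\binom m2$ | $\le\binom m2$ |

Thus Reduction, whose verdicts are NP-hard to find, is the easiest procedure to read backwards, and Greedy is the hardest. This holds although every intermediate obligation is visible. What a Greedy verdict omits is the order in which the obligations were detached, and we show that this order can carry the evaluation of an arbitrary Boolean formula. Reasons supply enough of the missing information. So do hypothetical questions: with $\lceil\log_2m\rceil$ of them after each correction, $\binom m2$ corrections suffice.

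Section 2 recalls the procedures and defines the problems. Section 3 introduces the constraints behind all the positive results. Sections 4, 5 and 6 treat Greedy, Reduction and Optimization. Section 7 discusses related work, and Section 8 concludes.

## 2 Hierarchical abstract normative systems and their verdicts

Fix a finite set $E$ of atoms. The complement of a literal $x$ is written $\overline x$, and a set is *consistent* if it contains no complementary pair.

**Definition 1 (Norms, contexts, hierarchies).** A *norm* is a pair $(a,x)$, whose *body* $a$ is a literal or $\top$ and whose *head* $x$ is a literal. Throughout, $N$ is a set of $m\ge1$ norms. It is *acyclic* if it has no cycle as a directed graph. A *context* is a consistent set of literals together with $\top$. A *hierarchy* is a strict total order $>$ on $N$.

A set of norms, a context and a hierarchy form a totally ordered hierarchical abstract normative system in the sense of [16]. For $R\subseteq N$, let $R(C)$ be the set of end points of nonempty paths in $R$ that start in $C$. A set $W$ *decides* $x$ if it contains $x$ or $\overline x$. A norm $(a,x)$ is *open* in $W$ if $a\in W$ and $W$ does not decide $x$.

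**Definition 2 (Greedy).** The *run* from $C$ starts with $W_0=C$. As long as some norm is open in $W_i$, the highest such norm is *applied*: its head is added to give $W_{i+1}$. Let $G_>(C)$ be the last set. The verdict is
$$\{x\in G_>(C)\mid (a,x)\in N\text{ for some }a\in G_>(C)\}.$$

This is the Greedy procedure of [16], with applicability read as in the informal description and examples there: a head must not contradict what has been established. Applying a norm whose head is already established does not change $W_i$, so we omit those steps and collect their heads at the end. Note that each $W_i$ is itself a context, and $G_>(W_i)=G_>(C)$.

**Definition 3 (Reduction).** Given $C$ and a set $U$ of literals, call a norm *triggered* if its body is in $C\cup U$. Let $U'$ consist of the heads $x$ of triggered norms such that either

- $x\in C$, or
- $C$ does not decide $x$, and the highest triggered norm with head in $\{x,\overline x\}$ has head $x$.

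Then $U$ is a verdict if $U=U'$.

The set $U'$ is what Greedy returns on the body-free system used in [16]. Reduction may have several verdicts or none, and deciding whether it has one is NP-complete. Indeed, for a directed graph, take a norm $(\top,v)$ for each vertex and, above all these, a norm $(v,\neg v')$ for each arc $(v,v')$. The verdicts in context $\{\top\}$ correspond to the kernels of the reversed graph, whose existence is NP-complete [9].

**Definition 4 (Optimization).** Start with $R=\emptyset$ and scan the norms from highest to lowest. Add $u$ to $R$ if $C\cup(R\cup\{u\})(C)$ is consistent. The verdict is $R(C)$ for the final $R$.

The next two definitions are relative to a fixed procedure.

**Definition 5 (Cases, explanation, forcing).** A *case* is a pair $(C,U)$ of a context and a set of literals. A hierarchy *explains* it if $U$ is a verdict in $C$ under that hierarchy. A *record* is a set of cases, and a hierarchy explains a record if it explains all its cases. A record $K$ *forces* a case $k$ if every hierarchy explaining $K$ explains $k$.

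The problem EXPLANATION asks, given $N$ and $K$, whether some hierarchy explains $K$. The problem FORCING asks, given $N$, $K$ and $k$, whether $K$ forces $k$.

For each procedure, whether a given hierarchy explains a given case can be checked in polynomial time. So EXPLANATION is in NP and FORCING is in coNP.

**Definition 6 (Corrections).** A *learner* is a deterministic algorithm that knows $N$ and repeatedly proposes a hierarchy. After each proposal it may receive a *correction*: a case that a fixed hidden hierarchy explains and the proposal does not. The learner is *efficient* if it needs polynomial time per proposal.

Under Greedy and Optimization, a proposal that admits no correction gives the same verdict as the hidden hierarchy in every context. Under Reduction, it gives all verdicts of the hidden hierarchy, and possibly others.

Some conditions on a case $(C,U)$ do not involve the hierarchy. Write $W=C\cup U$. A triggered norm is *obeyed* if its head is in $U$, and *overruled* otherwise. Let $F$ and $V$ be the sets of obeyed and overruled norms. We use three conditions.

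- **(C1)** $W$ is consistent, and $U$ is the set of elements of $W$ that are heads of triggered norms.
- **(C2)** $U=F(C)$.
- **(C3)** No norm is open in $W$.

Under (C1), the head of an overruled norm lies outside $W$. By Definition 2, every Greedy verdict satisfies all three conditions.

## 3 Demands on a hierarchy

This section isolates a kind of constraint that is easy to solve. The algorithms are adaptations of known ones for decision lists [23], constraint demotion [25] and AND/OR scheduling [19]. We include proofs because we need them for arbitrary monotone conditions.

Write ${\uparrow}u=\{v\in N\mid v>u\}$.

**Definition 7 (Demand).** A *demand on $u$* is a pair $(u,\Phi)$, where $\Phi$ is a family of subsets of $N$ that is closed under supersets and comes with a polynomial-time membership test. A hierarchy *meets* it if ${\uparrow}u\in\Phi$. For $A\subseteq N$, the *simple demand* $[u,A]$ requires that ${\uparrow}u\cap A\ne\emptyset$.

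**Lemma 1 (Solving demands).** Let $\mathcal D$ be a finite set of demands.

(a) No hierarchy meets $\mathcal D$ if and only if there is a nonempty $T\subseteq N$ such that every $u\in T$ has a demand $(u,\Phi)\in\mathcal D$ with $N\setminus T\notin\Phi$. In polynomial time one finds either a hierarchy meeting $\mathcal D$ or such a set $T$.

(b) One can decide in polynomial time whether every hierarchy meeting $\mathcal D$ meets a given simple demand.

(c) Suppose that after each proposal we are given a demand that the hidden hierarchy meets and the proposal does not. Proposals can be chosen in polynomial time so that this happens at most $\binom m2$ times.

*Proof.* (a) Given such a $T$ and any hierarchy, the highest $u\in T$ has ${\uparrow}u\subseteq N\setminus T$, so one of its demands fails.

For the converse, build a hierarchy from the top. If $S$ is the set of norms already placed, call $u\notin S$ *ready* when $S\in\Phi$ for all $(u,\Phi)\in\mathcal D$. Place any ready norm next. Either this produces a hierarchy meeting $\mathcal D$, or it stops early and $T=N\setminus S$ is as required. In particular, if $\mathcal D$ can be met, every sequence of ready choices can be completed.

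(b) Let the demand be $[u,A]$. We may assume that $\mathcal D$ can be met. Place ready norms outside $A\cup\{u\}$ for as long as possible, obtaining $S$. If $u$ is now ready, place it and complete the hierarchy. The result meets $\mathcal D$ and fails $[u,A]$.

Conversely, suppose that $>$ meets $\mathcal D$ and ${\uparrow}u\cap A=\emptyset$. Then ${\uparrow}u\subseteq S$, since the highest element of ${\uparrow}u\setminus S$ would be ready and outside $A\cup\{u\}$. Hence $u$ is ready.

(c) Keep a counter $c(u)$ for each norm, initially $0$. Propose a hierarchy in which norms with smaller counters are higher. On receiving a demand on $u$, increase $c(u)$ by one.

We claim that $c(u)\le|{\uparrow}u|$ always holds, where $\uparrow$ refers to the hidden hierarchy. Suppose that this holds so far and that $c(u)=|{\uparrow}u|$. Every $v\in{\uparrow}u$ has $c(v)\le|{\uparrow}v|<c(u)$, so it is above $u$ in the proposal. The proposal therefore meets every demand on $u$ that the hidden hierarchy meets, and $c(u)$ is not increased. So there are at most $\sum_u|{\uparrow}u|=\binom m2$ increases. ∎

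Say that a kind of case *translates into demands* if, given a case, one can in polynomial time either conclude that no hierarchy explains it, or compute a set of demands met by exactly the hierarchies that explain it.

**Proposition 1 (Consequences of a translation).** If cases translate into demands, then:

1. EXPLANATION is in P, and an explaining hierarchy can be found in polynomial time if there is one.
2. Every unexplainable record contains an unexplainable record of at most $m$ cases.
3. Some efficient learner receives at most $\binom m2$ corrections.
4. If all the demands are simple, FORCING is in P.

The same holds if all demands are imposed on the reverse of the hierarchy.

*Proof.* Parts 1 and 4 follow from Lemma 1(a) and (b). For part 2, either a single case is unexplainable, or Lemma 1(a) gives a set $T$, and we keep one witnessing case for each $u\in T$. For part 3, a correction is explained by the hidden hierarchy and not by the proposal, so one of its demands can be used in Lemma 1(c). Finally, reversal is a bijection on hierarchies, so the same arguments apply to reversed hierarchies. ∎

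## 4 Recovery results for Greedy

### 4.1 Verdicts alone

All our lower bounds for Greedy use systems in which only one norm has a negative head.

**Definition 8 (Race).** A *race* is a set $N=D\cup\{t\}$, where $t=(\top,\neg o)$ for an atom $o$, and every norm in $D$ has its body in $\{\top\}\cup(E\setminus\{o\})$ and its head in $E$. A *route* is a path in $D$ from $\top$ to $o$ without repeated vertices. It is *strong* if all its norms are above $t$.

For $B\subseteq E\setminus\{o\}$, let $C_B=\{\top\}\cup\{\neg q\mid q\in B\}$. Let $Q_B$ be the set of atoms other than $o$ that are reachable from $\top$ by a path in $D$ avoiding $B$. Put
$$k^+_B=(C_B,\;Q_B\cup\{o\}),\qquad k^-_B=(C_B,\;Q_B\cup\{\neg o\}).$$

The set $Q_B$ does not depend on the hierarchy. So the next lemma shows that the whole verdict carries at most one bit of information about it.

**Lemma 2 (Outcome of a race).** Under Greedy, a hierarchy explains $k_B^+$ if some strong route avoids $B$, and it explains $k_B^-$ otherwise.

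*Proof.* The only negative head is $\neg o$, and no body is $o$ or a negative literal. So the run from $C_B$ adds every atom of $Q_B$, and otherwise only $o$ or $\neg o$. It adds one of these two, because $t$ is open until $o$ is decided.

Suppose that $o$ is added. Then $t$ was open at every step up to that one, so all norms applied up to that step are above $t$. They contain a route, and this route avoids $B$.

Suppose that $\neg o$ is added. At the step where $t$ is applied, take any route avoiding $B$. Its first norm whose head has not yet been added is open, and hence below $t$. So the route is not strong. ∎

**Proposition 2 (One case is easy, two are hard).** Under Greedy, a single case is explainable if and only if it satisfies (C1)–(C3). For records of two cases, EXPLANATION is NP-complete, even if $N$ is a race (possibly with cycles) and the two contexts are $\{\top\}$ and $\{\top,\neg q\}$ for an atom $q$.

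*Proof.* The three conditions are necessary. Suppose they hold, and put the obeyed norms above all others. Whenever $W_i\subsetneq W$, some obeyed norm is open in $W_i$, by (C2) and the consistency of $W$. So the run stays inside $W$ and reaches it. It stops there by (C3), and its verdict is $U$ by (C1).

For hardness we use the following problem, which Fortune, Hopcroft and Wyllie [8] proved NP-complete. Given a directed graph and four distinct vertices $s_1,t_1,s_2,t_2$, are there vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?

Delete the arcs entering $s_1$ and those leaving $t_2$, which does not change the answer. Rename $s_1$ as $\top$ and $t_2$ as $o$. Add a new vertex $q$ with arcs $(t_1,q)$ and $(q,s_2)$, and let $D$ be the resulting set of arcs. The two disjoint paths exist if and only if some route passes through $q$.

By Lemma 2, a hierarchy explains $\{k^+_\emptyset,\,k^-_{\{q\}}\}$ if and only if there is a strong route and all strong routes pass through $q$. This requires a route through $q$. Conversely, given such a route, put exactly its norms above $t$. It is then the only strong route. ∎

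We now turn to acyclic systems.

**Definition 9 (Ladder).** The *ladder* of length $n$ is the race with atoms $o$ and $p_i^b$, for $1\le i\le n$ and $b\in\{0,1\}$, in which $D$ consists of all norms
$$(\top,p_1^b),\qquad (p_i^b,p_{i+1}^{b'}),\qquad (p_n^b,o).$$

The ladder is acyclic and has $m=4n+1$ norms. It has one route $P_y$ for each $y\in\{0,1\}^n$, passing through $p_1^{y_1},\dots,p_n^{y_n}$. Fix a hierarchy $>_y$ in which exactly the norms of $P_y$ are above $t$. Its only strong route is $P_y$.

**Proposition 3 (Lower bounds without cycles).** Under Greedy, the following hold.

1. On ladders, EXPLANATION is NP-complete, and FORCING is coNP-complete even for explainable records.
2. The ladder of length $n$ has an unexplainable record of $2^n+1$ cases, all of whose proper subsets are explainable.
3. On the ladder of length $n$, every learner, efficient or not, can be made to receive $2^n-1$ corrections.

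*Proof.* 1. Let $\varphi$ be a CNF formula in $n$ variables. For a clause $c$, let $B_c$ consist of those $p_i^b$ such that giving the $i$th variable the value $b$ satisfies $c$. Then $P_y$ avoids $B_c$ exactly when $y$ falsifies $c$. By Lemma 2, a hierarchy explains
$$K=\{k^-_{B_c}\mid c\text{ is a clause of }\varphi\}$$
if and only if $y$ satisfies $\varphi$ for every strong route $P_y$. In particular, any hierarchy with $t$ on top explains $K$, and so does $>_y$ whenever $y$ satisfies $\varphi$. Hence $K\cup\{k^+_\emptyset\}$ is explainable if and only if $\varphi$ is satisfiable. Likewise, $K$ forces $k^-_\emptyset$ if and only if $\varphi$ is unsatisfiable.

2. Let $k_y=k^-_B$ for $B=\{p_i^{1-y_i}\mid 1\le i\le n\}$. This case says that $P_y$ is not strong, while $k^+_\emptyset$ says that some route is strong. So $k^+_\emptyset$ and the $2^n$ cases $k_y$ are jointly unexplainable. If $k^+_\emptyset$ is omitted, any hierarchy with $t$ on top explains the rest. If $k_y$ is omitted, $>_y$ does.

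3. An adversary keeps a set $Y$, initially $\{0,1\}^n$, and acts as follows while $|Y|\ge2$. If the proposal has no strong route, it returns $k^+_\emptyset$. Otherwise it chooses a strong route $P_y$, returns $k_y$, and removes $y$ from $Y$ if present.

The proposal never explains the returned case. Every $>_z$ with $z\in Y$ explains all cases returned so far, and so can serve as the hidden hierarchy. Each round removes at most one element of $Y$, so there are at least $2^n-1$ rounds. ∎

Part 2 shows, without any complexity assumption, that Greedy cases do not translate into demands. Part 3 leaves open that one could predict the verdicts by some method that does not maintain a hierarchy. The next proposition addresses this.

A *predictor* is given $N$. In each round it receives a context, guesses the verdict, and is then shown the verdict of the hidden hierarchy. It is *efficient* if it takes polynomial time per round and its total number of wrong guesses is bounded by a polynomial in $m$. Below, formulas are built from literals by $\wedge$ and $\vee$.

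**Proposition 4 (A hierarchy can hide a formula).** For all $n$ and $s$ there are an acyclic race with $O(n^2s^2)$ norms and sets $B(y)$, for $y\in\{0,1\}^n$, with the following property. For every formula $\varphi$ in $n$ variables with at most $s$ leaves, there is a hierarchy that, for every $y$, explains
$$k^+_{B(y)}\ \text{ if }\varphi(y)=1,\qquad k^-_{B(y)}\ \text{ if }\varphi(y)=0.$$
The race and the map $y\mapsto B(y)$ are computable in time polynomial in $n$ and $s$, and do not depend on $\varphi$.

Consequently, if Greedy has an efficient predictor on acyclic races, then Boolean formulas are learnable in polynomial time with polynomially many mistakes.

*Proof.* Besides $o$, take an atom $q_{i,\lambda}$ for each $1\le i\le s$ and each of the $2n$ literals $\lambda$ over the variables. Let $D$ contain all norms $(\top,q_{i,\lambda})$ and $(q_{i,\lambda},o)$, and all norms $(q_{i,\lambda},q_{j,\mu})$ with $i<j$. Put
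$$B(y)=\{q_{i,\lambda}\mid\lambda\text{ is false under }y\}.$$

Given $\varphi$, number its leaves from left to right, and identify leaf $i$, labelled $\lambda_i$, with $q_{i,\lambda_i}$. To each subformula we assign *entries*, *exits* and *arcs* among its leaves.

- A leaf is its own entry and exit, and has no arcs.
- For $\psi\vee\chi$, take the unions of the entries, of the exits and of the arcs.
- For $\psi\wedge\chi$, take the entries of $\psi$, the exits of $\chi$, the arcs of both, and all arcs from an exit of $\psi$ to an entry of $\chi$.

All arcs go from left to right, so they belong to $D$. By induction, a subformula is true under $y$ if and only if its arcs contain a path from an entry to an exit, possibly of length zero, all of whose vertices are true leaves.

Put above $t$ exactly the arcs of $\varphi$, the norms from $\top$ to its entries, and the norms from its exits to $o$. Then a strong route avoids $B(y)$ if and only if $\varphi(y)=1$, and Lemma 2 gives the stated property.

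To predict $\varphi(y)$, give the context $C_{B(y)}$ to the predictor, and answer $1$ if its guess contains $o$. Once $\varphi(y)$ is revealed, the full verdict can be computed and shown to the predictor, because $Q_{B(y)}$ does not depend on $\varphi$. Each of our mistakes is a mistake of the predictor. ∎

A polynomial-time learner with a polynomial mistake bound yields a polynomial-time PAC learner [17]. Kearns and Valiant [15] showed that inverting RSA and factoring Blum integers reduce in probabilistic polynomial time to PAC learning polynomial-size Boolean formulas, with any polynomially evaluable hypotheses. So if either problem is intractable, Greedy has no efficient predictor.

The contexts $C_B$ contradict the heads of some norms, but this is inessential. For each atom $q\ne o$, add a fresh atom $b_q$ and a norm $(b_q,\neg q)$. Replace each case $(C_B,U)$ by
$$\bigl(\{\top\}\cup\{b_q\mid q\in B\},\ U\cup\{\neg q\mid q\in B\}\bigr).$$
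A hierarchy explaining the old case explains the new one when the new norms are put on top. Conversely, a run that explains the new case never adds an atom of $B$. Deleting its steps that use new norms therefore leaves the run of the restricted hierarchy from $C_B$. Hence the hardness of EXPLANATION and of prediction, and the exponential size of refutations, persist when contexts mention only atoms that occur in no head.

### 4.2 Verdicts with reasons

One might hope to avoid these difficulties by publishing the accepted arguments. However, the stable extension constructed for Greedy in [16] is defined from the verdict alone, so it contains no further information. We show that it is enough to say which argument for each obligation was completed first.

**Definition 10 (Reasoned case).** A *reasoned case* is a triple $(C,U,f)$, where $(C,U)$ is a case and $f$ assigns to each $x\in U\setminus C$ a norm with head $x$, called its *reason*. A hierarchy explains it if the Greedy verdict in $C$ is $U$ and the run adds each $x\in U\setminus C$ by applying $f(x)$.

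The reasoned case is *well formed* if (C1) and (C3) hold and, from each $x\in U\setminus C$, repeatedly passing to the body of the reason leads through $U\setminus C$ to an element of $C$.

Only well-formed reasoned cases can be explained. In such a case, let $\pi(x)$ be the path of reasons from $C$ to $x\in W$, viewed also as a set of norms. It is empty for $x\in C$. Any two of these paths intersect in a common initial segment, possibly empty.

A *rival* is a triggered norm $v=(a,y)$ that is not a reason and whose head is not decided by $C$. By (C1) and (C3), exactly one $z\in\{y,\overline y\}$ lies in $U\setminus C$. Define
$$A_v=\pi(z)\setminus\pi(a),\qquad B_v=\bigl(\pi(a)\setminus\pi(z)\bigr)\cup\{v\}.$$
These are the unshared parts of the argument that settled the matter and of the argument ending in $v$. They are disjoint.

**Lemma 3 (What reasons reveal).** A hierarchy explains a well-formed reasoned case if and only if, for every rival $v$, every norm in $A_v$ is above some norm in $B_v$.

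*Proof.* Consider a stage $W_i$ of the run before which only reasons have been applied. Then $W_i\subseteq W$, and the following holds for each $b\in W$.

$(\ast)$ If $b\in W_i$, all of $\pi(b)$ has been applied, in the order of the path. Otherwise, the first unapplied norm of $\pi(b)$ is open.

Indeed, an element of $U\setminus C$ can so far have been added only by its own reason, and its complement is not in $W$.

Suppose that the hierarchy explains the case. Let $v=(a,y)$ be a rival, with $z$ as above, and let $e\in A_v$. Consider the stage $W_i$ at which $e$ is applied. The common segment of $\pi(a)$ and $\pi(z)$ has been applied, and $W_i$ does not decide $z$. If $a\in W_i$, then $v$ is open. Otherwise, by $(\ast)$, a norm of $\pi(a)\setminus\pi(z)$ is open. In both situations a norm of $B_v$ is open, and $e$ is above it.

Conversely, assume the condition. Suppose that the run applies a norm that is not a reason, and let $v=(a,y)$ be the first. Then $v$ is a rival. When it is applied, $\pi(a)$ has been applied and $z$ has not been added.

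Let $g$ be the lowest norm of $B_v$. It is applied no later than $v$, and after the common segment of $\pi(a)$ and $\pi(z)$. At the stage where $g$ is applied, $(\ast)$ for $z$ gives an open norm $e\in A_v$. Hence $g>e$, so $e$ is below all of $B_v$, contrary to the condition.

So the run applies only reasons. By $(\ast)$ it does not stop before reaching $W$. It stops there by (C3), and its verdict is $U$ by (C1). ∎

**Proposition 5 (Greedy with reasons).** For reasoned cases, EXPLANATION and FORCING are in P, every unexplainable record has an unexplainable subset of at most $m$ cases, and some efficient learner receives at most $\binom m2$ corrections. The same holds for ordinary Greedy cases if no two norms have the same head.

*Proof.* Lemma 3 translates each well-formed reasoned case into the simple demands $[e,B_v]$, for rivals $v$ and $e\in A_v$, imposed on the reversed hierarchy. Proposition 1 applies. If no two norms have the same head, the verdict determines the reasons. ∎

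**Example 1 (Order Puzzle, reasons).** For the verdict $\{h,\neg o\}$ in context $\{\top,w\}$, the reasons are $u_1$ and $u_2$. The only rival is $u_3$, with $A_{u_3}=\{u_2\}$ and $B_{u_3}=\{u_1,u_3\}$. This is the disjunction found in Section 1.

### 4.3 Hypothetical questions

Now suppose that no reasons are given, but that the learner may ask for the verdict in any context of its choice. The useful contexts describe situations in which some of the obligations have already been carried out.

Let $O(C)$ be the set of norms open in $C$.

**Lemma 4 (Two neighbouring contexts).** Let $u=(a,x)\in O(C)$. If $G_>(C)\ne G_>(C\cup\{x\})$, then $>$ meets $[u,\,O(C)\setminus\{u\}]$.

*Proof.* Otherwise $u$ is the highest norm open in $C$. The run from $C$ then passes through $C\cup\{x\}$, and the two runs end in the same set. ∎

**Proposition 6 (Greedy with hypothetical questions).** Under Greedy, some efficient learner receives at most $\binom m2$ corrections, if after each one it may ask for the verdict in $\lceil\log_2m\rceil$ contexts of its choice.

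*Proof.* Let $>$ be the hidden hierarchy, and let $(C,U)$ be a correction to the current proposal. Let $W_0,\dots,W_\ell$ be the run of the proposal from $C$, so that $\ell\le m$. The last set of a run determines its verdict, so $G_>(W_0)\ne W_\ell$. No norm is open in $W_\ell$, so $G_>(W_\ell)=W_\ell$.

A question about the context $W_i$ reveals $G_>(W_i)$. By binary search, $\lceil\log_2m\rceil$ questions find an index $i$ with
$$G_>(W_i)\ne W_\ell=G_>(W_{i+1}).$$
Let $u$ be the norm that the proposal applies at $W_i$. By Lemma 4, the hidden hierarchy meets $[u,\,O(W_i)\setminus\{u\}]$. The proposal does not, since it ranks $u$ highest in $O(W_i)$. Lemma 1(c) now gives the bound. ∎

**Example 2 (Order Puzzle, a hypothetical question).** Let the hidden hierarchy be $u_3>u_2>u_1$, and let the proposal rank the norms as $u_3,u_1,u_2$ from the top. In winter, the proposal adds $h$ and then $o$, and is corrected by the verdict $\{h,\neg o\}$. The learner asks what would be obligatory if the heat were already on. The answer $\{h,o\}$ agrees with the proposal. So the first step was wrong, and $u_2>u_1$.

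Lemma 4 also shows that exponentially large refutations are needed only when a record has gaps. Call a record *complete* if it has exactly one case $(C,U_C)$ for every context $C$, and write $g(C)=C\cup U_C$.

**Proposition 7 (Complete records).** Under Greedy, a hierarchy explains a complete record if and only if:

1. every case satisfies (C1), and $g(C)=C$ whenever $O(C)=\emptyset$;
2. the hierarchy meets $[u,\,O(C)\setminus\{u\}]$ whenever $u=(a,x)\in O(C)$ and $g(C)\ne g(C\cup\{x\})$.

Every unexplainable complete record has an unexplainable subset of at most $2m$ cases.

*Proof.* Necessity follows from Definition 2 and Lemma 4. For sufficiency, we prove $g(C)=G_>(C)$ by downward induction on $|C|$. If $O(C)=\emptyset$, both sides equal $C$. Otherwise let $(a,x)$ be the highest open norm. By condition 2 and the induction hypothesis,
$$g(C)=g(C\cup\{x\})=G_>(C\cup\{x\})=G_>(C).$$
By (C1), the verdict in $C$ is then $U_C$.

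A failure of condition 1 is witnessed by one case. Each demand in condition 2 follows from two cases. If these demands cannot all be met, then by Lemma 1(a) at most $m$ of them already cannot. ∎

## 5 Recovery result for Reduction

Under Reduction, only the norms that bear directly on a conflict are compared. The verdict shows which of them are triggered, so no reasons are needed.

**Lemma 5 (What a Reduction verdict reveals).** Under Reduction, a hierarchy explains $(C,U)$ if and only if (C1) holds and every overruled norm $(a,x)$ with $\overline x\notin C$ is below some obeyed norm with head $\overline x$.

*Proof.* Let $U'$ be as in Definition 3, and suppose that $U=U'$. Then $C\cup U$ is consistent, every element of $U$ is the head of a triggered norm, and every such head that lies in $C$ is in $U$. This gives (C1).

Let $(a,x)$ be overruled, with $\overline x\notin C$. By (C1), $x\notin C$, so $C$ does not decide $x$. Since $x\notin U'$, the highest triggered norm with head in $\{x,\overline x\}$ has head $\overline x$. That norm is obeyed and is above $(a,x)$.

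Conversely, assume the conditions, and let $x$ be a literal. If $x\in C$, then by (C1) it belongs to each of $U$ and $U'$ exactly when it is the head of a triggered norm. If $\overline x\in C$, it belongs to neither.

It remains to consider $x$ not decided by $C$. If no triggered norm has head in $\{x,\overline x\}$, neither literal is in $U$ or $U'$. Otherwise the highest such norm cannot be overruled. So its head is in both $U$ and $U'$, and the complement of its head is in neither. Hence $U=U'$. ∎

**Proposition 8 (Recovery under Reduction).** Under Reduction, EXPLANATION and FORCING are in P, every unexplainable record has an unexplainable subset of at most $m$ cases, and some efficient learner receives at most $\binom m2$ corrections.

*Proof.* Lemma 5 translates cases into simple demands, so Proposition 1 applies. ∎

**Example 3 (Order Puzzle, Reduction).** In winter, the verdict $\{h,\neg o\}$ overrules only $u_3$ and gives the demand $[u_3,\{u_2\}]$. The verdict $\{h,o\}$ gives $[u_2,\{u_3\}]$. The set $T=\{u_2,u_3\}$ shows, by Lemma 1(a), that no hierarchy yields both.

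## 6 Recovery results for Optimization

Under Optimization, a norm can be overruled because of norms that the verdict does not even trigger. Nevertheless, the verdict determines exactly which norms were kept.

**Definition 11 (Excuse).** In a case $(C,U)$, a set $S\subseteq N$ *excuses* an overruled norm $u$ if
$$C\cup\bigl((S\setminus V)\cup\{u\}\bigr)(C)$$
is inconsistent.

The sets that excuse $u$ are closed under supersets, and can be recognized by a reachability computation.

**Lemma 6 (What an Optimization verdict reveals).** Under Optimization, a hierarchy explains $(C,U)$ if and only if (C1) and (C2) hold and every overruled norm $u$ is excused by ${\uparrow}u$.

*Proof.* Suppose that the scan ends with $R$ and that $U=R(C)$. Then $W$ is consistent and closed under $R$. Let $V'$ be the set of triggered norms with head outside $W$. Then $R\subseteq N\setminus V'$, and $W$ is closed under $N\setminus V'$. So every norm outside $V'$ passes the consistency test when it is scanned, and $R=N\setminus V'$.

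In particular, every triggered norm with head in $W$ is kept, so its head is in $U$. This gives (C1) and $V'=V$. The paths in $R$ from $C$ consist of obeyed norms, which gives (C2). When $u\in V$ is scanned, the set kept so far is ${\uparrow}u\setminus V$. Since $u$ is rejected, ${\uparrow}u$ excuses it.

Conversely, assume the conditions. The set $W$ is consistent and closed under $N\setminus V$. We show by induction along the scan that exactly the norms outside $V$ are kept. When $u$ is reached, the set kept so far is ${\uparrow}u\setminus V$. If $u\notin V$, then everything reachable from $C$ after adding $u$ lies in $W$, so $u$ is kept. If $u\in V$, it is rejected because ${\uparrow}u$ excuses it. The verdict is therefore $(N\setminus V)(C)=F(C)=U$. ∎

**Proposition 9 (Recovery under Optimization).** Under Optimization, EXPLANATION is in P, every unexplainable record has an unexplainable subset of at most $m$ cases, and some efficient learner receives at most $\binom m2$ corrections. In particular, Optimization has an efficient predictor.

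*Proof.* Lemma 6 translates cases into demands, so Proposition 1 applies. The predictor guesses the verdict of the learner's current proposal, and each wrong guess supplies a correction. ∎

These demands need not be simple, and this makes a difference for FORCING.

**Proposition 10 (Forcing under Optimization).** Under Optimization, FORCING is coNP-complete, even if $N$ is acyclic, the record is explainable and all verdicts are empty.

*Proof.* Let $\varphi$ be a CNF formula in which no clause contains complementary literals, and let $b$ be a fresh atom. Take the norm $t=(\top,b)$, and a norm $e_\lambda=(b,\lambda)$ for each literal $\lambda$ over the variables of $\varphi$. For each clause $c$, let
$$k_c=\bigl(\{\top\}\cup\{\overline\lambda\mid\lambda\in c\},\ \emptyset\bigr).$$
Let $K$ be the set of these cases, and let $k=(\{\top\},\emptyset)$.

All these cases satisfy (C1) and (C2), and in each of them $t$ is the only overruled norm. For a hierarchy, put $\Lambda=\{\lambda\mid e_\lambda>t\}$. Every set of literals over the variables arises in this way. By Lemma 6, the hierarchy explains $k$ if and only if $\Lambda$ is inconsistent. It explains $k_c$ if and only if $\Lambda$ is inconsistent or contains a literal of $c$.

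So $K$ is explained by putting $t$ last. Moreover, $K$ fails to force $k$ exactly when some consistent set of literals meets every clause, that is, when $\varphi$ is satisfiable. ∎

**Example 4 (The bound $m$ is attained).** Let $m$ be even, with indices taken modulo $m$. Let $v_i=(a_i,x)$ for even $i$ and $v_i=(a_i,\neg x)$ for odd $i$. Consider the case with context $\{\top,a_i,a_{i+1}\}$ whose verdict consists of the head of $v_i$. Under each of the three procedures it says exactly that $v_i>v_{i+1}$. These $m$ cases are jointly unexplainable, and any $m-1$ of them are explainable.

## 7 Discussion and related work

The three procedures descend from the work of Brewka [5], Brewka and Eiter [6] and Hansen [12]. Rintanen [22] analysed the complexity of reasoning from given priorities in default logics. The argumentative representations of [16] were revised and extended by Pardo and Straßer [20], and the relation between weakest link and the greedy approach was studied further by Pardo, Yu, Chen and van der Torre [21]. In these works the priorities are known. Our proofs use only the definitions of the procedures, so they do not depend on any representation theorem. The comparison in Lemma 3 is the disjoint weakest link order of Young, Modgil and Rodrigues [26], as used in [16]. Here it is also applied between arguments with the same conclusion.

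Closest to our question is work on inferring preferences in argumentation. Mahesar, Oren and Vasconcelos [18] enumerate preferences over assumptions that yield a given extension, by an algorithm that is exponential in the worst case. Zaninotto, Yun, Oren and Vesic [27] study the complexity of finding preferences over abstract arguments that yield a given outcome. Airiau et al. [1] ask when several argumentation frameworks can be explained by different preferences over common values. In our setting, one order on norms must serve for many contexts, and it acts on arguments only through the norms they share and chain together. Proposition 2 shows that having several contexts matters: the difficulty of Greedy cannot be seen in a single verdict.

Governatori, Olivieri, Scannapieco and Cristani [10] prove that it is NP-complete to change the status of a literal in defeasible logic by revising priorities. Greiner [11] proves hardness results for reordering the rules of a logic program to fit labelled queries. In those problems the intermediate conclusions are not prescribed. Our cases list all of them. This is enough to make EXPLANATION tractable for Reduction and Optimization, but not for Greedy.

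There is a parallel in Optimality Theory. Tesar and Smolensky [25] learn a ranking of constraints from fully described forms with quadratically many errors, and Eisner [7] shows that ranking becomes hard when forms are incompletely observed. Lemma 1(a) and (c) adapt constraint demotion and Rivest's algorithm for decision lists [23]. Part (b) follows the test for implied waiting conditions of Möhring, Skutella and Stork [19]. The new content of our positive results lies in Lemmas 3–6, which bring normative verdicts into that form.

Several other ideas come from the theory of learning automata. The corrections of Definition 6 are a form of Angluin's equivalence queries [3], and the adversary in Proposition 3 follows the pattern of her lower bounds [4]. Proposition 4 uses the standard series-parallel representation of formulas. The binary search in Proposition 6 is modelled on Rivest and Schapire's analysis of counterexamples [24]. Greedy turns out to resemble finite automata, which are cryptographically hard to learn by observation [15] but can be learned when questions are allowed [2].

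## 8 Conclusions

For known, totally ordered norms, the three detachment procedures differ in how much their verdicts disclose. Under Reduction, a record can be checked, and the verdicts it forces can be recognized, in polynomial time. Under Optimization it can be checked efficiently, but forcing is coNP-complete. Under Greedy both problems are hard. An authority claiming to use Greedy can even issue exponentially many verdicts that fit no hierarchy, although every proper subset of them fits one.

This gives a formal reason for asking a reasoner to explain itself. Under Greedy, citing one norm for each obligation reduces the worst-case size of a refutation from exponential to at most $m$, and the number of corrections from exponential to at most $\binom m2$.

Three questions remain open here. The first is the complexity of EXPLANATION under Greedy for acyclic systems and a fixed number of cases, since our two-case reduction uses cycles. The second is whether efficient learners can improve on the quadratic number of corrections. The third is how the results change when the hierarchy has ties or the system contains permissive norms.
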